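# Moment Conditions via Shattered Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A countable class of sets obeys the uniform central limit theorem for every sampling distribution if and only if it is a Vapnik-Červonenkis class. This paper asks what becomes of that criterion when the theorem is required only for distributions with $PF^2<\infty$, for a given envelope $F\ge1$. The shattered sets no longer decide the matter: two classes can shatter exactly the same finite sets and give opposite answers. Their role passes to shattered trees, through a quantity that measures the overlap between two independent random paths. Finite overlap is necessary. It is sufficient once the moment condition is strengthened by a factor $\log\log F$, and no factor of smaller order will do. A slightly stronger condition on the trees suffices without the extra factor, and gives Pollard's maximal inequality for some classes that are not manageable.

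*Key words and phrases:* Empirical process, envelope, maximal inequality, manageable class, shattered tree, chaining, Vapnik-Červonenkis classes.

## 1. INTRODUCTION

In his account of manageable classes, Pollard (1989, Example 5.2) pointed out a way to handle classes of sets that lack the Vapnik-Červonenkis (VC) property. Indicator functions are bounded by 1, but one is free to give them a much larger envelope $F$. Even the class of all sets of nonnegative integers can be made manageable in this way. The price is a moment condition, $PF^2<\infty$, on the sampling distribution.

How much can that moment condition buy? Say that a class of sets is *Donsker under* $h$ if it satisfies the uniform central limit theorem for every probability measure $P$ with $Ph<\infty$. The classes that are Donsker under 1 are the VC classes. We seek a combinatorial description of the classes that are Donsker under $F^2$.

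The obvious candidate is a weighted VC dimension, in which each point $x$ of a shattered set counts $1/F(x)^2$. It fails, and so does every other condition that depends only on $F$ and the finite shattered sets (Theorem 5.2). What nearly succeeds is a quantity $\Omega$, the overlap, which is defined in Section 2 by means of shattered trees. Writing $\mathrm{LL}(s)=\log\log(16s)$, we will show that

$$
\text{Donsker under }F^2\ \Longrightarrow\ \Omega<\infty\ \Longrightarrow\ \text{Donsker under }F^2\,\mathrm{LL}(F). \tag{1}
$$

The two ends do not quite meet, and Theorem 5.3 shows that the iterated logarithm is the true size of the gap. Conditions based on shattered sets leave a gap of about $\log F$.

Section 3 reduces the problem to a Gaussian one and proves the first implication. Section 4 proves the second, by a chaining argument whose successive approximations come from a random shattered tree. Section 5 builds the counterexamples, and Section 6 gives credit for borrowed ideas.

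Throughout, $\mathscr C$ is a nonempty countable class of measurable subsets of $\mathscr X$, and $F\ge1$ is a finite measurable function. Sets are identified with their indicators. Integrals are written $Pf$, and expectations $\mathbb PX$. The empirical process for an independent sample from $P$ is $\nu_n=n^{1/2}(P_n-P)$. The letter $K$ denotes a universal constant, which may change from line to line.

## 2. TWO CLASSES OF SETS

A finite set is *shattered* by $\mathscr C$ if $\mathscr C$ picks out all its subsets. Let $V_k$ be the VC dimension of $\mathscr C$ on $\{F<2^k\}$, that is, the supremum of the sizes of the shattered subsets of that region.

Existing methods give two sufficient conditions for $\mathscr C$ to be Donsker under $F^2$. The first is manageability for the envelope $F$. Rudelson and Vershynin (2006) proved that the uniform entropy integral is equivalent to the corresponding integral of shattering dimensions. Applied to the functions $C/F$, their result identifies manageability with convergence of $\sum_k2^{-k}V_k^{1/2}$. The second condition is weaker. By adding the VC maximal inequalities for the layers $\{2^{k-1}\le F<2^k\}$, in the manner of van der Vaart (1996), one finds that it is enough to have

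$$
\sum_k4^{-k}V_k<\infty. \tag{2}
$$

In the other direction, it is necessary that the weighted dimension

$$
W=\sup\Big\{\sum_{x\in S}F(x)^{-2}:\ S\text{ shattered}\Big\}
$$

be finite. That gives $V_k\le4^kW$, which bounds the terms in (2) without making them summable. To recover (2) from finiteness of $W$ alone, one has to multiply $F^2$ by a little more than $\log F$.

For a first example, let $\mathscr C$ consist of all finite sets of integers. Here $W=\sum_xF(x)^{-2}$, and finiteness of $W$ is equivalent to (2). The choice $F(x)=P\{x\}^{-1/4}$, on the support of $P$, yields the exact condition $\sum_xP\{x\}^{1/2}<\infty$ of Durst and Dudley (1981). Nothing is lost.

For the second example, let each observation $x$ be a finite set of integers, which may be thought of as a shopper's basket. For each finite set $A$, let $C_A=\{x:A\subseteq x\}$ be the event that a basket contains all the items in $A$. Take $F(x)^2=1+\#x$, so that the moment condition asks for a finite mean basket size. The $m+1$ subsets of size $m$ of a set of size $m+1$ are shattered. Thus $V_k\ge4^k-1$, condition (2) fails, and the class is not manageable for $F$. Nevertheless, as Example 4.5 will show, it is Donsker under $F^2$.

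To tell such a class from a bad one, we need to measure how far the freedom in different layers can be used simultaneously. The measure must allow the choices made in one layer to determine which points are free in another.

### 2.1 Definition

A *shattered tree* is a finite rooted tree in which each internal node has a left child and a right child. Each internal node is labelled by a point of $\mathscr X$, and each leaf by a member of $\mathscr C$. Whenever the path to a leaf $C$ passes through a node labelled $x$, it must turn right if $x\in C$ and left if $x\notin C$.

Choose a path from the root by tossing fair coins. Let $p(x)$ be the probability that it visits a node labelled $x$. Call $p$ the *profile* of the tree, and define

$$
\Omega_r=\sup\sum_x\frac{p(x)^r}{F(x)^2},
$$

the supremum running over all shattered trees. The *overlap* is $\Omega=\Omega_2$. □

No point can label two nodes on one path. For $r=2$ the sum is therefore the expected total weight of the points common to two independent paths. A shattered set $S$ gives a tree whose profile is the indicator of $S$. Hence $W\le\Omega\le\Omega_r$ for $r\le2$.

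## 3. REDUCTION TO A GAUSSIAN PROCESS

Let $\{g_x\}$ be independent $N(0,1)$ variables. For a nonzero measure $Q$ with finite support, and a finite measurable function $h\ge1$, define

$$
Z_Q(C)=\sum_xg_x\,Q\{x\}^{1/2}C(x),\qquad G(Q)=\mathbb P\sup_{\mathscr C}Z_Q(C),\qquad \Gamma(h)=\sup_Q\frac{G(Q)^2}{Qh}.
$$

The last ratio does not change when $Q$ is multiplied by a constant.

Every shattered tree gives a lower bound for $\Gamma(h)$. Put $Q\{x\}=p(x)^2/h(x)^2$ and $\omega=\sum_xp(x)^2/h(x)$, so that $Qh=\omega$. Walk down the tree, turning right at a node labelled $x$ when $g_x>0$. Let $C$ be the leaf reached.

The event that the walk follows a given path involves only the $g_x$ for points on that path. Points off the path therefore contribute nothing to $\mathbb PZ_Q(C)$. Each visit to $x$ contributes $Q\{x\}^{1/2}\,\mathbb Pg_x^+$ on average. Thus $G(Q)\ge(2\pi)^{-1/2}\omega$, and

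$$
\sum_xp(x)^2/h(x)\le2\pi\,\Gamma(h). \tag{3}
$$

### 3.1 Lemma

The class $\mathscr C$ is Donsker under $h$ if and only if $\Gamma(h)<\infty$. In that case, for every $C_0$ in $\mathscr C$, every $n$, and every $P$ with $Ph<\infty$,

$$
\mathbb P\sup_{\mathscr C}|\nu_n(C-C_0)|^2\le70\,\Gamma(h)\,Ph. \tag{4}
$$

*Proof.* Write $U=\sup_{\mathscr C}|Z_Q(C)-Z_Q(C_0)|$. By symmetry $\mathbb PU\le2G(Q)$. By the Gaussian Poincaré inequality, the variance of $U$ is at most the largest variance of $Z_Q(C)-Z_Q(C_0)$, which is at most $\frac\pi2(\mathbb PU)^2$. Hence $\mathbb PU^2\le11\,G(Q)^2$.

The Gaussian symmetrization inequality (Pollard, 1989, inequality (7)) bounds the left side of (4) by $2\pi\,\mathbb PU^2$, with $Q=P_n$ independent of the $\{g_x\}$. Since $G(P_n)^2\le\Gamma(h)P_nh$, inequality (4) follows.

Suppose $\Gamma(h)$ and $Ph$ are finite. The same argument, with $Q$ the restriction of $P_n$ to $\{h>M\}$, shows that

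$$
\sup_n\mathbb P\sup_{\mathscr C}\big|\nu_n\big(C\{h>M\}\big)\big|^2\le140\,\Gamma(h)\,Ph\{h>M\}+2P\{h>M\}.
$$

The bound tends to zero as $M\to\infty$. By (3), the sets $C\cap\{h\le M\}$ form a class with VC dimension at most $2\pi M\Gamma(h)$, which is $P$-Donsker (Dudley, 1978). Total boundedness in $\mathscr L^2(P)$ and stochastic equicontinuity therefore pass from these truncated classes to $\mathscr C$.

Conversely, suppose $\Gamma(h)=\infty$. Choose $Q_m$ with $Q_mh=2^{-m}$ and $G(Q_m)\ge m$, for $m=1,2,\dots$. The measure $\sum_mQ_m$ has mass at most one. Rescale it to a probability measure $P$. Then $Ph<\infty$ and $P\ge Q_m$.

The process $Z_P$, defined by the same series as before, is distributed as $Z_{Q_m}$ plus an independent centered process. By Jensen's inequality its expected supremum is at least $m$, for every $m$. The Brownian bridge $Z_P(C)-P(C)Z_P(\mathscr X)$ then also has an infinite expected supremum. That is impossible for a Gaussian process with bounded paths, so $\mathscr C$ is not $P$-Donsker. □

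With $h=F^2$, the lemma and (3) give the first implication in (1).

### 3.2 Theorem

If $\mathscr C$ is Donsker under $F^2$, then $\Omega\le2\pi\,\Gamma(F^2)<\infty$. □

## 4. CHAINING ALONG A RANDOM TREE

Two counting facts will be needed.

### 4.1 Lemma

Suppose the leaves of a shattered tree are sorted into at most $M$ groups. Call a node on the path to a leaf *forced* if all the leaves of that leaf's group that lie below the node lie below the same child. Then the expected number of forced nodes on the random path is at most $\log_2M$.

*Proof.* Fix a group. Walk from the root, tossing a coin where the group has leaves below both children, and otherwise moving towards the group. A leaf of the group with depth $\ell$, and with $f$ forced nodes on its path, is reached with probability $2^{f-\ell}$. These probabilities sum to one. Adding over the groups gives $\mathbb P2^f\le M$ for the original random path. Apply Jensen's inequality. □

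### 4.2 Lemma

If $\mathscr C$ has VC dimension $V$ on a subset $S$ of $\mathscr X$, then every profile satisfies $\sum_{x\in S}p(x)^{3/2}\le KV$.

*Proof.* If $V=0$, no node has a label in $S$. Otherwise take the $m$ points of $S$ at which $p$ is largest, for an $m>V$. Group the leaves by their intersections with these points. By the lemma of Sauer (1972) there are at most $(em/V)^V$ groups. Every visit to one of the $m$ points is forced. By Lemma 4.1, the $m$th largest value of $p$ on $S$ is at most $(V/m)\log_2(em/V)$. Hence

$$
\sum_{x\in S}p(x)^{3/2}\le V+V\int_1^\infty\big(y^{-1}\log_2(ey)\big)^{3/2}\,dy.\qquad\square
$$

In particular, when $F=1$ the overlap lies between the VC dimension and a constant multiple of it.

Now for the main argument. Fix a probability measure $Q$ with finite support, and ignore the points outside the support. Let $Y$ be the indicator of a set that maximizes $Z_Q$. It is a function of the Gaussian vector $g$, and $G(Q)=\mathbb PZ_Q(Y)$.

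Imagine an observer who learns about $Y$ by putting questions to an informant who seldom answers. Step $t$ consists of a question $\xi_t$, which is a point, and a reply $\eta_t$ in $\{0,1,*\}$. Let $H_t$ be the record of the first $t$ steps. Define recursively

$$
Y_t(x)=\mathbb P\big(Y(x)\mid H_{t-1}\big),\qquad v_t(x)=\min\{Y_t(x),1-Y_t(x)\},\qquad \alpha_t(x)=v_t(x)^{4/3}.
$$

The question $\xi_t$ is drawn from $Q$, independently of $g$ and $H_{t-1}$. Suppose it equals $x$. The informant then uses fresh randomization, as follows.

- If $Y(x)=1$, the reply is 1 with probability $\alpha_t(x)/(2Y_t(x))$, and $*$ otherwise.
- If $Y(x)=0$, the reply is 0 with probability $\alpha_t(x)/(2-2Y_t(x))$, and $*$ otherwise.

The denominator in use is almost surely positive, and the ratio is at most one. Every reply other than $*$ is truthful. Yet to the observer the two truthful replies are equally likely:

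$$
\mathbb P\{\eta_t=0\mid H_{t-1},\xi_t\}=\mathbb P\{\eta_t=1\mid H_{t-1},\xi_t\}=\tfrac12\alpha_t(\xi_t). \tag{5}
$$

Measure the observer's remaining uncertainty by $u_t(x)=\mathbb Pv_t(x)$. It decreases in $t$, because $v_t(x)$ is a concave function of a martingale. We will bound the uncertainty by means of trees, and then bound $G(Q)$ by means of the uncertainty.

**The trees.** By (5), the record can be simulated without reference to $Y$. Take independent $\xi_t$ with distribution $Q$, and independent $\tau_t$ uniform on $(0,1)$. If $\tau_t<\alpha_t(\xi_t)$, let $\eta_t$ be the toss of a fair coin. Otherwise let $\eta_t=*$.

Hold $\xi_t$ and $\tau_t$ fixed for $t\le N$. The possible outcomes of the coins then form a binary tree, in which a toss at step $t$ is a node labelled $\xi_t$. Each leaf is a record that has positive probability under the original scheme, so some member of $\mathscr C$ agrees with all its replies. The tree is therefore shattered.

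Its profile is $p(x)=\sum_{t\le N}\{\xi_t=x\}\,p_t$, where $p_t$ is the conditional probability of a toss at step $t$, given all the $\xi_s$ and $\tau_s$. For every nonnegative function $c$ and every $r\ge1$,

$$
\sum_xc(x)p(x)^r\ge\sum_{t\le N}c(\xi_t)\,p_t^{\,r}.
$$

The pair $(\xi_t,\tau_t)$ is independent of $H_{t-1}$. Given that this pair equals $(x,\tau)$, the mean of $p_t$ is thus $\mathbb P\{\alpha_t(x)>\tau\}$. By Jensen's inequality,

$$
\mathbb P\,c(\xi_t)p_t^{\,r}\ge\sum_xQ\{x\}\,c(x)\int_0^1\big(\mathbb P\{\alpha_t(x)>\tau\}\big)^r\,d\tau.
$$

For $3/2\le r\le2$, Hölder's inequality with exponents 3 and $3/2$, followed by monotonicity of the $\mathscr L^r$ norms, gives

$$
u_t(x)=\int_0^1\tfrac34\tau^{-1/4}\,\mathbb P\{\alpha_t(x)>\tau\}\,d\tau\le\tfrac34\,4^{1/3}\Big(\int_0^1\big(\mathbb P\{\alpha_t(x)>\tau\}\big)^r\,d\tau\Big)^{1/r}.
$$

Write $S_r(x)=\sum_tu_t(x)^r$. Combine the last three inequalities and let $N\to\infty$ to get

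$$
Q(cS_r)\le2\sup\sum_xc(x)p(x)^r\qquad\text{for }3/2\le r\le2, \tag{6}
$$

with the supremum taken over all shattered trees. The choice of $c$ as the indicator of the support of $Q$ shows that $Qu_t\to0$.

**The chaining.** By (5), the conditional entropy of $\eta_t$, given $H_{t-1}$ and $\xi_t$, is at most $\alpha\log(2e/\alpha)$ with $\alpha=\alpha_t(\xi_t)$. For $0<v\le1$,

$$
v^{4/3}\log\big(2e/v^{4/3}\big)\le4v.
$$

It was for the sake of this inequality that the exponent in $\alpha_t$ was taken greater than one. The questions themselves carry no information about $g$. The chain rule for mutual information therefore gives $I(g;H_t)\le4\sum_{s\le t}Qu_s$.

A distribution with mean vector $\mu$ has relative entropy at least $\frac12|\mu|^2$ with respect to the standard normal. Applied to the conditional distributions of $g$, this fact yields

$$
\mathbb P\big|\mathbb P(g\mid H_t)\big|^2\le8\sum_{s\le t}Qu_s. \tag{7}
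$$

Extend $Z_Q$ linearly to functions. The function $Y_1$ is not random, and $\mathbb PQ(Y-Y_t)^2\le Qu_t\to0$. Hence

$$
G(Q)=\sum_{j\ge0}\mathbb PZ_Q\big(Y_{2^{j+1}}-Y_{2^j}\big).
$$

Put $b_j=2^{j/2}Qu_{2^j}$. In the $j$th term, replace $g$ by its conditional expectation given $H_{2^{j+1}-1}$. The martingale increment has $\mathbb PQ(Y_{2^{j+1}}-Y_{2^j})^2\le Qu_{2^j}$. By (7) and the Cauchy-Schwarz inequality, the term is at most

$$
\Big(8\sum_{i\le j}2^iQu_{2^i}\Big)^{1/2}\big(Qu_{2^j}\big)^{1/2}=\Big(8b_j\sum_{i\le j}2^{(i-j)/2}b_i\Big)^{1/2}\le\sqrt8\sum_{i\le j}2^{(i-j)/2}b_i.
$$

Summation over $j$ leaves

$$
G(Q)\le10\,QB,\qquad\text{where }B(x)=\sum_{j\ge0}2^{j/2}u_{2^j}(x). \tag{8}
$$

**Comparison of the two bounds.** Fix $x$, and omit it from the notation. For each $i\ge0$, consider those $j$ for which $2^{-i-1}<u_{2^j}\le2^{-i}$. Let $\beta_i$ be the value of $2^{j/2}u_{2^j}$ at the largest such $j$, or zero if there is none. Summing geometric series gives $B\le7\sum_i\beta_i$. Also, because $u_t$ decreases,

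$$
\sum_i2^{i(2-r)}\beta_i^2\le\sum_j2^ju_{2^j}^r\le2S_r\qquad\text{for }3/2\le r\le2.
$$

Apply the Cauchy-Schwarz inequality separately to the terms with $i<J$ and with $i\ge J$. For every integer $J\ge0$ and every $r$ in $[3/2,2)$,

$$
B^2\le K\Big(JS_2+\frac{2^{-J(2-r)}}{2-r}\,S_r\Big). \tag{9}
$$

First take $J=0$. From (8), (9), and (6) with $c=F^{-2}$,

$$
G(Q)^2\le100\,QF^2\cdot Q(B^2/F^2)\le\frac{K\,\Omega_r}{2-r}\,QF^2.
$$

Next take $r=3/2$, and let $J$ depend on $x$. On the layer $\mathscr X_k=\{2^{k-1}\le F<2^k\}$ put $J(x)=\lceil4\log_2(k+1)\rceil$, so that $1\le J\le K\,\mathrm{LL}(F)$. Then

$$
\begin{aligned}
G(Q)^2&\le100\,Q(F^2J)\cdot Q\big(B^2/(F^2J)\big)\\
&\le K\,Q(F^2J)\Big(Q(S_2/F^2)+\sum_{k\ge1}(k+1)^{-2}\,4^{-k}\,Q(\mathscr X_kS_{3/2})\Big).
\end{aligned}
$$

By (6), $Q(S_2/F^2)\le2\Omega$. By (6) and Lemma 4.2, $Q(\mathscr X_kS_{3/2})\le KV_k\le K4^k\Omega$. The last factor in the display is therefore at most $K\Omega$. We have proved the following.

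### 4.3 Theorem

There is a universal constant $K$ such that

$$
\Gamma\big(F^2\,\mathrm{LL}(F)\big)\le K\,\Omega\qquad\text{and}\qquad\Gamma(F^2)\le\frac{K\,\Omega_r}{2-r}\quad\text{for }3/2\le r<2.\qquad\square
$$

Lemma 3.1 turns these bounds into statements about the empirical process.

### 4.4 Corollary

Let $C_0$ be a member of $\mathscr C$.

(i) If $\Omega<\infty$, then $\mathscr C$ is Donsker under $F^2\,\mathrm{LL}(F)$. Whenever the moment on the right is finite,

$$
\mathbb P\sup_{\mathscr C}|\nu_n(C-C_0)|^2\le K\,\Omega\,P\big(F^2\,\mathrm{LL}(F)\big)\qquad\text{for all }n.
$$

(ii) If $\Omega_r<\infty$ for some $r$ in $[3/2,2)$, then $\mathscr C$ is Donsker under $F^2$. Whenever $PF^2<\infty$,

$$
\mathbb P\sup_{\mathscr C}|\nu_n(C-C_0)|^2\le\frac{K\,\Omega_r}{2-r}\,PF^2\qquad\text{for all }n.\qquad\square
$$

By Lemma 4.2, condition (2) implies $\Omega_{3/2}<\infty$. Part (ii) thus contains both sufficient conditions from Section 2. It also reaches beyond them.

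### 4.5 Example

Return to the baskets, with $F(x)^2=1+\#x$. Let $C$ be the leaf and $\ell$ the length of the random path in a shattered tree. Let $p'(x)$ be the probability that the path visits $x$ and has $\ell\le2F(x)^2$. A path has only $\ell$ points, so $\sum_xp'(x)/F(x)^2\le2$.

Distinct leaves carry distinct sets, and only $2^{\#x}$ members of the class contain $x$. Therefore

$$
\mathbb P\{x\in C,\ \ell>2F(x)^2\}\le2^{-\#x-2}.
$$

Given a visit to $x$, the event $x\in C$ has probability one half. Hence $p(x)\le2p'(x)+2^{-\#x-1}$.

The points with $p(x)>2^{-\#x}$ thus have $p(x)\le4p'(x)$. They contribute at most 8 to $\sum_xp(x)^{7/4}/F(x)^2$. At the other points, $p(x)^{7/4}\le2^{-\#x/4}p(x)^{3/2}$. A shattered set containing $x$ has at most $1+\#x$ points, again because only $2^{\#x}$ members of the class contain $x$. By Lemma 4.2, the remaining baskets of size $m$ contribute at most $K2^{-m/4}$.

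Thus $\Omega_{7/4}<\infty$. A finite mean basket size suffices for the uniform central limit theorem. □

## 5. CLASSES THAT MOVE THEIR FREE POINTS

Both counterexamples come from one finite construction. The space is divided into layers, and the part of a set in the earlier layers determines where it is free to vary in the next. A tree can follow these movements. A shattered set cannot.

Fix positive integers $D$ and $J$, and put

$$
\delta=\big(4^{J+2}D\big)^{-1},\qquad N_k=\delta^{-3k},\qquad\varepsilon_i=2^{-i-1}\quad\text{for }i=1,\dots,J.
$$

Take disjoint layers $\mathscr X_1,\dots,\mathscr X_D$, with $\#\mathscr X_k=N_k$ and $F^2=N_k$ on $\mathscr X_k$. Call $F(x)^{-2}$ the *weight* of $x$, so that each layer has weight one. A *prefix* for layer $k$ is a subset of $\mathscr X_1\cup\dots\cup\mathscr X_{k-1}$. There are at most $4^{N_{k-1}}$ of them.

To each prefix $A$ attach disjoint regions $R_1(A),\dots,R_J(A)$ of $\mathscr X_k$, in such a way that

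$$
\Big|\frac{\#R_i(A)}{N_k}-\varepsilon_i\Big|\le\delta,\qquad\frac{\#\big(R_i(A)\cap R_i(A')\big)}{N_k}\le\varepsilon_i^2+\delta\quad\text{for }A\ne A'. \tag{10}
$$

A random choice will do. Independently for each $A$ and $x$, put $x$ in $R_i(A)$ with probability $\varepsilon_i$, and in no region with the remaining probability. There are at most $J\,16^{N_{k-1}}$ requirements in (10). By Hoeffding's inequality, each fails with probability at most $2\exp(-2N_{k-1}/\delta)$. Since $1/\delta\ge64J$, the failure probabilities sum to less than one.

Inside $R_i(A)$ mark out

$$
n_{k,i}=2^{i-2}4^{-J}N_k
$$

disjoint *blocks*, each with $4^{J-i}$ points. They fit, because they use only $\frac12\varepsilon_iN_k$ points. Let $\mathscr C(D,J)$ consist of the sets $C$ such that, for every $k$, the intersection $C\cap\mathscr X_k$ is a union of blocks attached to the prefix

$$
A_k=C\cap(\mathscr X_1\cup\dots\cup\mathscr X_{k-1}).
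$$

Empty unions are allowed.

The Gaussian process for this class is large. Put $Q\{x\}=N_k^{-2}$ on $\mathscr X_k$, so that $QF^2=D$. Build a set layer by layer, each time taking those available blocks over which the $g_x$ have a positive sum. The prefix is independent of the variables in the current layer. Each pair $(k,i)$ therefore contributes

$$
N_k^{-1}\,n_{k,i}\,2^{J-i}(2\pi)^{-1/2}=2^{-J-2}(2\pi)^{-1/2}
$$

to the expected value of $Z_Q$. Hence

$$
\frac{G(Q)^2}{QF^2}\ge\frac{DJ^24^{-J}}{32\pi}. \tag{11}
$$

Shattered sets, and even trees, detect only part of this.

### 5.1 Lemma

For the class $\mathscr C(D,J)$, the overlap satisfies $\Omega\le8+2DJ4^{-J}$. If $J=1$, then $W\le8$.

*Proof.* We show that every profile splits into nonnegative parts, $p=p_0+p_1+\dots+p_J$, with

$$
\sum_x\frac{p_0(x)}{F(x)^2}\le4,\qquad p_i\le2^{-i},\qquad\sum_{x\in\mathscr X_k}p_i(x)\le n_{k,i}\qquad\text{for }i\ge1. \tag{12}
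$$

Let $\mu_k$ be the distribution of the prefix $A_k$ of the random leaf. Call a prefix $A$ *heavy* if $\mu_k\{A\}>\delta$, and *light* otherwise. For each leaf the numbers $\mu_k\{A_k\}$ decrease, starting from one. Let $\kappa$ be the last $k$ for which $A_k$ is heavy.

For $x$ in $\mathscr X_k$, let $m_i(x)$ be the $\mu_k$ mass of the light prefixes $A$ with $x\in R_i(A)$. Call $x$ *exceptional* if $m_i(x)>2\varepsilon_i$ for some $i$. If $\rho$ is the total mass of the light prefixes, then

$$
N_k^{-1}\sum_{x\in\mathscr X_k}\big(m_i(x)-\rho\varepsilon_i\big)^2\le3\delta.
$$

To see this, expand the square as a sum over pairs of light prefixes. The diagonal contributes at most $\sum\mu_k\{A\}^2\le\delta$, and by (10) the other pairs contribute at most $2\delta$. By Chebyshev's inequality, the exceptional points in all the layers have total weight at most $D\sum_i3\delta/\varepsilon_i^2\le1$.

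Let $p_0(x)$ be the probability of a visit to $x$ of one of the following four kinds. Each kind has expected total weight at most one.

(a) *Visits to exceptional points.* These have just been dealt with.

(b) *Visits to layer $\kappa$.* The whole layer has weight one.

(c) *Visits to a layer $k<\kappa$.* Group the leaves by $A_{k+1}$ when it is heavy, and put all other leaves in one more group. The visits in question are then forced. By Lemma 4.1 their expected weight, summed over $k$, is at most $\log_2(1+1/\delta)\sum_kN_k^{-1}\le2\delta^2$.

(d) *Visits to a layer $k$ that are forced when the leaves are grouped by $A_k$.* By Lemma 4.1 their expected weight is at most $\sum_k2N_{k-1}/N_k=2D\delta^3$.

Consider any other visit, to a point $x$ of $\mathscr X_k$. The prefix $A_k$ is light. The point $x$ lies in a block attached to $A_k$, and the path has not visited that block before, since otherwise the visit would be of kind (d). Let $p_i(x)$ be the probability of such a visit with the block in $R_i(A_k)$. There are only $n_{k,i}$ of those blocks. Moreover $p_i$ vanishes at exceptional points, and is at most $m_i\le2^{-i}$ elsewhere. That proves (12).

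It follows that

$$
\sum_{x\in\mathscr X_k}\Big(\sum_{i\ge1}p_i(x)\Big)^2\le2\sum_in_{k,i}\sum_{i'\ge i}2^{-i'}\le J4^{-J}N_k.
$$

Since $p^2\le2p_0+2(\sum_{i\ge1}p_i)^2$, we get the bound for $\Omega$. If $J=1$ and $p$ is the indicator of a shattered set, then $p_0\ge\frac12$ on that set, whose weight is therefore at most 8. □

In the next two theorems, $\psi$ is an increasing function from $[1,\infty)$ into itself.

### 5.2 Theorem

Suppose $\psi(s)=o(\log s/\log\log s)$ as $s\to\infty$. On a countable space there exist an envelope $F$ and two countable classes $\mathscr C$ and $\mathscr C'$, which shatter exactly the same finite sets, such that $\mathscr C'$ is Donsker under $F^2$ but $\mathscr C$ is not Donsker even under $F^2\psi(F)$.

*Proof.* Place the classes $\mathscr C(D,1)$, for $D=1,2,\dots$, on disjoint spaces, and let $\mathscr C$ be their union. On the $D$th space the largest value $s$ of $F$ has $\log s=\frac32D\log(64D)$, so $\psi(s)=o(D)$. By (11), $\Gamma(F^2\psi(F))=\infty$. Lemma 3.1 gives the assertion about $\mathscr C$.

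Let $\mathscr C'$ be the class of all finite sets shattered by $\mathscr C$. It is closed under taking subsets, so the finite sets that it shatters are precisely its own members. Each member lies within one of the component spaces, and so has weight at most 8. By the Cauchy-Schwarz inequality,

$$
\sup_{\mathscr C'}Z_Q(C)\le\Big(8\sum_xg_x^2\,Q\{x\}F(x)^2\Big)^{1/2}.
$$

Thus $\Gamma(F^2)\le8$ for $\mathscr C'$, and Lemma 3.1 applies again. □

### 5.3 Theorem

Suppose $\psi(s)=o(\log\log s)$ as $s\to\infty$. On a countable space there exist an envelope $F$ and a countable class with $\Omega\le1$ that is not Donsker under $F^2\psi(F)$.

*Proof.* For each $m\ge1$ take a class $\mathscr C(4^J,J)$, and multiply its $F^2$ by $10J2^m$. By Lemma 5.1 its overlap is then at most $2^{-m}$. By (11), for some $Q$,

$$
\frac{G(Q)^2}{Q\big(F^2\psi(F)\big)}\ge\frac{J}{320\pi\,2^m\,\psi(\max F)}.
$$

For fixed $m$ we have $\log\log\max F=O(J)$, so $\psi(\max F)=o(J)$ as $J\to\infty$. Choose $J$ large enough to make the right side exceed $m$. Place the resulting classes on disjoint spaces, and let $\mathscr C$ be their union. By Lemma 3.1 it is not Donsker under $F^2\psi(F)$.

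Given a shattered tree for $\mathscr C$, toss in advance the coins at all nodes with labels outside the $m$th space. After restriction of the leaves to that space, what remains is a shattered tree for the $m$th class, which contains the empty set. On that space the original profile is the average of the profiles of these reduced trees. By convexity, the space contributes at most $2^{-m}$ to $\sum_xp(x)^2/F(x)^2$. Sum over $m$. □

## 6. REMARKS AND HISTORY

For $F=1$, the sufficiency of the VC property is due to Dudley (1978) and its necessity to Durst and Dudley (1981). Pisier (1984) expressed the equivalence in terms of type 2 operators. The implications (1) contain that equivalence as a special case.

Apart from absolute values, finiteness of $\Gamma(F^2)$ is the first of the two Gaussian conditions that Giné and Zinn (1989) proposed, in the discussion of Pollard's paper, as a substitute for manageability. See also Giné and Zinn (1991). Lemma 3.1 is a routine adaptation of their methods. The contribution here is the combinatorial evaluation of the Gaussian condition. For bounded $F$ it reads

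$$
\Omega/(2\pi)\le\Gamma(F^2)\le K\,\Omega\,\mathrm{LL}(\sup F).
$$

The closest earlier results that I know are those recalled in Section 2. They determine $\Gamma(F^2)$ from shattered sets to within a factor of order $\log\sup F$. The classes $\mathscr C(D,1)$ show that shattered sets cannot do much better.

Shattered trees were introduced by Littlestone (1988) for the study of online prediction. For $F=1$, the quantity $\Omega_1$ is twice the randomized Littlestone dimension of Filmus, Hanneke, Mehalel and Moran (2023). Such measures of depth control uniform laws for dependent observations (Rakhlin, Sridharan and Tewari, 2015), and they are infinite even for half-lines. Passing from one path to the intersection of two is what makes the trees suitable for independent sampling. The device of letting random signs steer a walk down a tree, used for (3), is familiar from that literature; see Ben-David, Pál and Shalev-Shwartz (2009). Lemma 4.1 is a form of Kraft's inequality.

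The chaining in Section 4 also has several ancestors. Russo and Zou (2016) bounded selection bias by mutual information, and Asadi, Abbe and Verdú (2018) combined that bound with chaining. Liu (2025) and Zadik (2026) related Gaussian suprema to rate-distortion and Bayes risk integrals. Posterior uncertainty along a random sample was studied by Haussler, Kearns and Schapire (1994), and was used by Haussler (1995) to bound packing numbers. I have not seen elsewhere the reply rule (5), under which one sequence of observations supplies both the chain and a shattered tree.

The connection between basket size and VC dimension appears in Riondato and Upfal (2014). Example 4.5 is meant only to illustrate the method.

The paper does not give a single combinatorial condition that is both necessary and sufficient for a class to be Donsker under $F^2$. Any such condition must imply $\Omega<\infty$ and follow from $\Omega_r<\infty$ for $r<2$. By Theorem 5.3, it must be strictly stronger than finiteness of the overlap.
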